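# Resampling as a Barrier: A Polynomial Bound on Convex Programs for the Rank-μ Update with Weak Selection and Small Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling infeasible points truncates the search distribution of an evolution strategy, and thereby biases the rank-μ update of the covariance matrix adaptation. We show that this bias acts as a barrier. For any convex feasible set and any objective, small learning rates and nearly uniform weights keep an initial acceptance probability of 1/2 from falling below 1/4, with high probability, for exponentially many iterations. With such a start and suitably chosen parameters, the update minimizes any continuous convex function over any convex body to relative accuracy ε. The number of draws, rejected ones included, is polynomial in the dimension, the population size, ln(1/ε), and the radius of the body in initial standard deviations. In contrast, the natural gradient computed on the manifold of truncated Gaussians can vanish far from the optimum of a linearly constrained convex problem. This happens in all large dimensions, for every fixed quantile weight function and for the volume-based weights.

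## 1 Introduction

The covariance matrix adaptation evolution strategy (CMA-ES) ranks samples from a Gaussian distribution and moves its parameters towards the better ones. Its rank-μ update [17] estimates a natural gradient [22]. If the constraints are known only through a feasibility test, the simplest treatment is *resampling*: each candidate is redrawn until it is feasible.

The candidates then follow a truncated Gaussian, for which the rank-μ update is no longer the natural gradient. Akimoto and Shirakawa [2] asked whether one does better by correcting for this. They derived the corrected gradient for one linear constraint, and proved convergence of the infinite-population model on a spherical function whose unconstrained minimizer lies on the boundary. They also observed that the uncorrected update is sensitive to the offset of the weights. General constraints and the role of the weights were left open.

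Other rigorous work on constraints is limited. Resampling has been analyzed for a linear objective with one linear constraint, without covariance adaptation [3, 9]. Linear convergence with an augmented Lagrangian has been obtained under a stability assumption [4]. Convergence to stationary points can be enforced by a sufficient decrease test [11]. The convergence results for covariance adaptation in [1, 12, 20] concern unconstrained quadratic problems; see [13] for a recent account. We know of no published bound on the running time of a covariance matrix adaptation under general convex constraints, or on its number of rejected draws.

In this paper we prove three results.

1. The bias of the uncorrected update is the natural gradient of the logarithm of the acceptance probability. For small learning rates and weak selection, it keeps that probability bounded below on every convex set, whatever the objective is (Theorem 1).
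2. Selection this weak still suffices to solve every convex program on a compact set (Theorem 2). If half of the initial draws are feasible, the total number of draws is polynomial in the quantities listed in the abstract. The population is finite, and the bound does not involve smoothness, strong convexity or the number of constraints.
3. The corrected gradient admits no such guarantee. In high dimension it has non-optimal stationary points for the minimization of a norm over a polytope (Theorem 3).

Methods designed for this oracle model have much smaller exponents than ours [6, 19]. Our purpose is to understand the rank-μ update itself, which we consider without step-size adaptation or evolution paths.

Section 2 describes the algorithm. Sections 3, 4 and 5 prove the three theorems, and Section 6 discusses what remains open.

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for both inner products. The standard Gaussian measure is $\gamma$, its density is $\varphi$, and $\Phi$ is the standard normal distribution function. The letter $K$ denotes a sufficiently large absolute constant. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and do not depend on $K$.

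## 2 The Rank-μ Update CMA with Resampling

**Formulation.** We minimize $f$ over a closed convex set $\mathrm X\subset\mathbb R^d$ with nonempty interior. For $\theta=(m,C)$, let $P_\theta=\mathcal N(m,C)$ and let $\bar P_\theta$ be $P_\theta$ conditioned on $\mathrm X$. The *acceptance probability* at iteration $t$ is $p^t=P_{\theta^t}(\mathrm X)$.

The algorithm obtains $\lambda\ge2$ independent points from $\bar P_{\theta^t}$ by resampling. It sorts them from best to worst as $x_{1:\lambda},\dots,x_{\lambda:\lambda}$, breaking ties at random, and sets

$$
\begin{aligned}
m^{t+1}&=m^t+\eta_m\sum_{i} w_i\,(x_{i:\lambda}-m^t),\\
C^{t+1}&=C^t+\eta_C\sum_{i} w_i\big((x_{i:\lambda}-m^t)(x_{i:\lambda}-m^t)^\top-C^t\big).
\end{aligned}\tag{1}
$$

The weights satisfy $w_1\ge\dots\ge w_\lambda\ge0$, sum to one, and are not all equal. Put

$$\eta=\eta_m,\qquad \rho=\eta_C/\eta_m,\qquad s=1-\lambda w_\lambda\in(0,1].$$

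We call $s$ the *selection strength*. We have $w_i=(1-s)/\lambda+sv_i$, where $v$ is a nonincreasing probability vector with $v_\lambda=0$. The usual nonnegative CMA weights have $s=1$. A small $s$ means a large common offset.

**Normalized Coordinates.** Within one iteration we use $z=C^{-1/2}(x-m)$, and regard $f$ also as a function of $z$. The feasible set becomes $Z$, and $\bar P_\theta$ becomes $\nu=\gamma(\cdot\mid Z)$. Define

$$\hat a=\sum_i w_iz_{i:\lambda},\quad \hat B=\sum_i w_i(z_{i:\lambda}z_{i:\lambda}^\top-I),\quad a_0=\mathbb E_\nu[z],\quad B_0=\mathbb E_\nu[zz^\top-I].$$

Let $a$ and $B$ be the expectations of $\hat a$ and $\hat B$ given $\theta$. With $\delta=\eta\hat a$ and $H=\eta\rho\hat B$, the next Gaussian is $\mathcal N(\delta,I+H)$ in these coordinates.

If $\|H\|_F\le1/2$, then $(I+H)^{-1}\preceq I-H+2H^2$. Expanding, we obtain for every vector $u$

$$
\begin{aligned}
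(u-\delta)^\top(I+H)^{-1}(u-\delta)&\le\|u\|^2-2\langle u,\delta\rangle-u^\top Hu+5\big(\|\delta\|^2+\|Hu\|^2\big),\\
\ln\det(I+H)&\le \operatorname{Tr}H .
\end{aligned}\tag{2}
$$

**Expected Update.** Let $W_v(z)$ be $\lambda$ times the expected $v$-weight of a sample located at $z$, and let $W=1-s+sW_v$. Then

$$a=\mathbb E_\nu[Wz],\qquad B=\mathbb E_\nu[W(zz^\top-I)].$$

The function $W_v$ is a nonincreasing function of $f(z)$, with $0\le W_v\le\lambda$ and $\mathbb E_\nu W_v=1$. Let $F(r)=\nu(f\le r)$. If $F$ is continuous at $f(z)$, then $W_v(z)=\omega(F(f(z)))$, where

$$\omega(q)=\lambda\sum_i v_i\binom{\lambda-1}{i-1}q^{i-1}(1-q)^{\lambda-i}.\tag{3}$$

**Tools.** We use four classical facts.

- **(F1)** $\operatorname{Var}_\nu\psi\le\mathbb E_\nu\|\nabla\psi\|^2$ for smooth $\psi$. In particular $\operatorname{Cov}_\nu(z)\preceq I$ [8].
- **(F2)** Marginals of log-concave functions are log-concave [24].
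- **(F3)** A nonnegative random variable with a log-concave density has standard deviation at most its mean [5].
- **(F4)** If $\gamma(A)\le1/2$ and $A_r$ is the $r$-neighborhood of $A$, then $\liminf_{r\downarrow0}(\gamma(A_r)-\gamma(A))/r\ge\sqrt{2/\pi}\,\gamma(A)$ [7].

## 3 Natural Gradient of the Acceptance Probability

Define the barrier $U(\theta)=-\ln P_\theta(\mathrm X)$. The gradient of $-U$ is the expectation, under $\bar P_\theta$, of the gradient of the untruncated log-likelihood. Hence $(a_0,B_0)$ is the natural gradient of $-U$ on the ordinary Gaussian manifold, in normalized coordinates. The idea that fitting the moments of feasible samples raises the feasible fraction goes back to Gaussian adaptation [21]. We must show that this effect can outweigh selection.

Let $G=\|a_0\|^2+\rho\|B_0\|_F^2$. The next two lemmas bound the effect of selection from above and $G$ from below.

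**Lemma 1.** *We have $\|a_0\|^2\le2U$, $\|a-a_0\|^2\le\lambda s^2$, and $\|B-B_0\|_F^2\le4\lambda s^2(1+2U)$.*

*Proof.* By Jensen's inequality, $e^{\|a_0\|^2}\le\mathbb E_\nu e^{\langle a_0,z\rangle}\le e^{U+\|a_0\|^2/2}$, which is the first claim. Together with (F1), it gives for every symmetric $M$

$$\mathbb E_\nu\|Mz\|^2\le(1+2U)\|M\|_F^2.\tag{4}$$

Now $\langle e,a-a_0\rangle=s\operatorname{Cov}_\nu(W_v,\langle e,z\rangle)$ and $\langle M,B-B_0\rangle=s\operatorname{Cov}_\nu(W_v,z^\top Mz)$. The other claims follow from Cauchy–Schwarz, $\operatorname{Var}_\nu W_v\le\lambda$, (F1) and (4). ∎

The second lemma adapts the argument by which De, Nadimpalli and Servedio [10] detect a convex truncation from two moments.

**Lemma 2.** *If $\gamma(Z)\le1/2$ and $\rho\le1$, then $G\ge\rho/(16d)$.*

*Proof.* Let $\Sigma=\operatorname{Cov}_\nu(z)\preceq I$. We claim that $\operatorname{Tr}(I-\Sigma)\ge1/2$. This is clear if $\Sigma$ has an eigenvalue at most $1/2$.

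Otherwise, (F2) and (F3) show that every supporting hyperplane of $Z$ is at distance at least $1/\sqrt2$ from $a_0$. So $Z$ contains the ball of that radius about $a_0$. By convexity, $a_0+(1+b)(Z-a_0)$ contains the $b/\sqrt2$-neighborhood of $Z$ for $b>0$. At $b=0$, the derivative of the Gaussian measure of this dilated set is

$$\gamma(Z)\,\mathbb E_\nu[d-\langle z,z-a_0\rangle]=\gamma(Z)\operatorname{Tr}(I-\Sigma).$$

Thus (F4) gives $\operatorname{Tr}(I-\Sigma)\ge1/\sqrt\pi>1/2$, proving the claim.

Since $\operatorname{Tr}(I-\Sigma)=\|a_0\|^2-\operatorname{Tr}B_0$, either $\|a_0\|^2\ge1/4$ or $\|B_0\|_F\ge1/(4\sqrt d)$. ∎

To control the sampling noise, we fix an integer $N$ and assume

$$N\ge K\lambda d,\qquad N^{-3}\le\rho\le1,\qquad \eta\le N^{-5}.\tag{5}$$

Call an iteration *regular* if all its $\lambda$ points satisfy $\|z\|\le4\sqrt N$. In that case

$$\|\hat a\|\le4\sqrt N,\qquad \|\hat B\|_F\le17N,\qquad|\operatorname{Tr}\hat B|\le16N,\tag{6}$$

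and (2) applies. If $U\le N$, then

$$\mathbb E_\nu e^{\|z\|^2/4}\le e^{N}2^{d/2}\le e^{2N}.\tag{7}$$

So the iteration is irregular with probability at most $\lambda e^{-2N}$, and $\mathbb E_\nu\|z\|^4=O(N^2)$. Let a superscript $\circ$ denote multiplication by the indicator of regularity. For $U\le N$, Cauchy–Schwarz gives

$$\|\mathbb E\hat a^\circ-a\|+\|\mathbb E\hat B^\circ-B\|_F=O(N^2e^{-N})\le N^{-10}.\tag{8}$$

Here and below, expectations of one-step quantities are conditional on the past.

**Lemma 3.** *Assume (5). Let $0<h\le N$ with $\rho h\le2$, and let $\tau_h$ be the first $t$ with $U^t>h$. For any measurable $f$ and any $T$, the following holds with probability at least $1-2Te^{-N}$. All iterations $t<\min(\tau_h,T)$ are regular, and for all $t_1<t_2\le\min(\tau_h,T)$,*

$$U^{t_2}-U^{t_1}\le\frac1N+\eta\sum_{t_1\le t<t_2}\Big(O\big(\lambda s^2+\rho/N\big)-\frac{G^t}{8}\Big).\tag{9}$$

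*Proof.* Regularity fails with probability at most $T\lambda e^{-2N}\le Te^{-N}$. Consider a regular iteration $t<\tau_h$. The ratio $p^{t+1}/p^t$ is the $\nu$-expectation of the likelihood ratio of the new and the old Gaussian. Jensen's inequality therefore gives

$$U^{t+1}-U^t\le\tfrac12\mathbb E_\nu\big[(z-\delta)^\top(I+H)^{-1}(z-\delta)-\|z\|^2\big]+\tfrac12\ln\det(I+H).$$

Let $Y=\langle a_0,\hat a\rangle+\frac\rho2\langle B_0,\hat B\rangle$. By (2), (4), (6) and $\rho(1+2h)\le5$,

$$U^{t+1}-U^t\le-\eta Y+O(\eta^2N+\eta^2\rho N^2)\le-\eta Y+O(\eta\rho/N).$$

We have $2\langle a_0,a\rangle\ge\|a_0\|^2-\|a-a_0\|^2$, and likewise for $B$. Hence Lemma 1 gives $\mathbb EY\ge G/4-O(\lambda s^2)$. By (8),

$$|\mathbb EY^\circ-\mathbb EY|\le2\sqrt G\,N^{-10}\le G/16+O(\rho/N).$$

Finally, $|Y^\circ|\le18N\sqrt G$ by (6). Hoeffding's lemma yields

$$\mathbb E\exp\big(N^2\eta(\mathbb EY^\circ-Y^\circ)\big)\le\exp(162N^6\eta^2G)\le\exp(N^2\eta G/16).$$

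For each $t_1$, the process $\exp\big(N^2\eta\sum_{t_1\le t<t_2}(\mathbb EY^\circ-Y^\circ-G/16)\big)$, stopped at $\tau_h$, is thus a nonnegative supermartingale in $t_2$. The probability that it ever exceeds $e^N$ is at most $e^{-N}$. A union bound over $t_1<T$ and the preceding estimates give (9). ∎

**Theorem 1.** *Let $\mathrm X$ be closed and convex, and let $f$ be any measurable function. Assume (5), $p^0\ge1/2$, and*

$$s\le\sqrt{\frac{\eta_C}{K\lambda d\,\eta_m}}\ .\tag{10}$$

*Then for every $T$, with probability at least $1-2Te^{-N}$, we have $p^t\ge1/4$ for all $t\le T$.*

*Proof.* Take $h=\ln4$, and suppose that $\tau_h\le T$ on the event of Lemma 3. Let $t_1$ be the last time before $\tau_h$ with $U^{t_1}\le\ln2$. For $t_1<t<\tau_h$, Lemma 2 gives $G^t\ge\rho/(16d)$, whereas $\lambda s^2+\rho/N\le2\rho/(Kd)$. These summands in (9) are therefore negative. It follows that $\ln2<U^{\tau_h}-U^{t_1}\le1/N+O(\eta)$, a contradiction. ∎

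For equal learning rates and fixed $\lambda$, condition (10) asks for $s$ of order $d^{-1/2}$. The next example shows that, for the mean dynamics, this order is sharp up to a logarithm.

**Proposition 1.** *Let $\mathrm X=[-1,1]^d$ with $d\ge2$, $f(x)=-\|x\|^2$, $\lambda=2$ and $s\ge d^{-1/2}$. The flow $\dot m=C^{1/2}a$, $\dot C=C^{1/2}BC^{1/2}$, started at $(0,\sigma^2I)$, satisfies $U=\Omega(s\sqrt d/\ln d)$ at all large times.*

*Proof.* By symmetry $m=0$ and $C=\beta^{-2}I$ throughout. For independent $z,z'\sim\nu$,

$$\frac{\mathrm d}{\mathrm dt}\ln\beta^{-2}=\frac{\operatorname{Tr}B}d=-\frac{2\beta\varphi(\beta)}{2\Phi(\beta)-1}+\frac s{2d}\,\mathbb E\big|\|z\|^2-\|z'\|^2\big|.$$

For $\beta\ge1$, the difference $\|z\|^2-\|z'\|^2$ is a sum of $d$ independent centered terms, each with variance $\Omega(1)$ and fourth moment $O(1)$. By Hölder's inequality its absolute mean is $\Omega(\sqrt d)$. So the derivative is at least $cs/\sqrt d-3\beta\varphi(\beta)$, for an absolute $c\in(0,1]$.

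Define $\beta_*>1$ by $6\beta_*\varphi(\beta_*)=cs/\sqrt d$. Then $\beta_*^2=O(\ln d)$, and $\beta\le\beta_*$ at all large times. At those times $U\ge2d(1-\Phi(\beta_*))\ge d\varphi(\beta_*)/\beta_*=cs\sqrt d/(6\beta_*^2)$. ∎

## 4 Study on Convex Programs

We now let $\mathrm X$ be compact and minimize $g\circ f$, where $f$ is continuous and convex on $\mathrm X$ and $g$ is strictly increasing. A point $x\in\mathrm X$ is an *ε-solution* if $f(x)-\min f\le\varepsilon(\max f-\min f)$. Let

$$D=\max_{x\in\mathrm X}\|(C^0)^{-1/2}(x-m^0)\|.$$

**Theorem 2.** *Let $0<\varepsilon\le1/2$, and let $N\ge3$ be an integer with*

$$N\ge K\big(\lambda d\ln(N/\varepsilon)+\ln(1/p^0)+\sqrt D\big).\tag{11}$$

*Run (1) with $\eta_m=N^{-5}$, $\eta_C=N^{-8}$ and any weights with $s\ge N^{-2}$. The following hold with probability at least $1-e^{-N/K}$.*

*(i) An ε-solution is sampled within $N^{12}$ iterations.*

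*(ii) If moreover $s=N^{-2}$ and $p^0\ge1/2$, then $p^t\ge1/4$ throughout these iterations, and they use at most $8\lambda N^{12}$ Gaussian draws, rejected ones included.*

For example, suppose $\mathrm X$ lies between the balls of radii $r$ and $R$ about $m^0$. The choice $C^0=r^2I/(2d)$ gives $p^0\ge1/2$ and $D\le\sqrt{2d}\,R/r$. If $R/r=O(d^{3/2})$, we can then take $N$ of order $\lambda d\ln(\lambda d/\varepsilon)$. Coordinates with this ratio can be computed in polynomial time from feasibility tests, given an inner and an outer ball [14]. Without such rounding, the choice $C^0=R^2I$ makes the bound in (i) polynomial in $\ln(R/r)$.

**Normalization.** The algorithm is affine invariant, so let $m^0=0$ and $C^0=I$. We may assume $\min f=0$ and $\max f=1$. For (i) we may also rank by $\max(f,\varepsilon)$, since this changes nothing until an ε-solution is sampled. From now on $W$ refers to this ranking.

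We keep $F(r)=\nu(f\le r)$. By (F2), $F$ is log-concave. It is positive on $(0,\infty)$, and hence locally Lipschitz there. In particular $W_v=\omega(F(f))$ wherever $f>\varepsilon$. Call an iteration *promising* if $F(\varepsilon)>1/(2\lambda)$.

**Potential.** For $y\in\mathrm X$ with $f(y)\le\varepsilon/2$, let

$$u=C^{-1/2}(y-m),\qquad V=\|u\|^2+\frac2\rho\ln\det C .$$

Pairing a Mahalanobis distance with a log-determinant is familiar from the online Newton method [18] and its Gaussian bandit version [23]. By (2), the first-order change of $V$ is $-\eta Y_y$, where

$$Y_y=2\big(\langle u,\hat a\rangle-\operatorname{Tr}\hat B\big)+\rho\,u^\top\hat Bu .$$

The difficulty comes from (10). Selection must be weaker than $\sqrt\rho$, while $\|u\|$ may exceed $1/\sqrt\rho$. An error of order $\rho\|u\|$ in $\mathbb EY_y$ would therefore exceed all the progress. We obtain an error independent of $u$ from the linear functional

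$$S[\psi]=\mathbb E_\nu\Big[W\cdot\big((d-\langle z,z-u\rangle)\,\psi+\langle\nabla\psi,z-u\rangle\big)\Big],$$

defined for locally Lipschitz $\psi:\mathbb R^d\to\mathbb R$.

**Lemma 4.** *If $\psi\ge0$, then $S[\psi]\ge0$. If the iteration is not promising, then $S[1]\ge s/(4\lambda\ln(2/\varepsilon))$.*

*Proof.* Extend $W$ by zero outside $Z$, and let $z_b=u+e^{-b}(z-u)$ for $b\ge0$. Taking $z_b$ as the variable of integration and using dominated convergence, we find

$$S[\psi]=\lim_{b\downarrow0}\frac1{\gamma(Z)}\int\frac{W(z_b)-W(z)}b\,\psi(z)\varphi(z)\,\mathrm dz .$$

If $z\in Z$, then $z_b\in Z$ and $f(z_b)\le\varepsilon/2+e^{-b}(f(z)-\varepsilon/2)$, so $W(z_b)\ge W(z)$. If $z\notin Z$, the same inequality holds because $W\ge0$. This proves the first claim.

For the second, keep only the points of $Z$ with $f(z)>\varepsilon$. Fatou's lemma and then Cauchy–Schwarz give

$$S[1]\ge s\int_\varepsilon^1|\omega'(F(r))|\,F'(r)^2\,(r-\varepsilon/2)\,\mathrm dr\ge\frac s{\ln(2/\varepsilon)}\Big(\int_{F(\varepsilon)}^1\sqrt{|\omega'(q)|}\,\mathrm dq\Big)^2.$$

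By (3), $|\omega'|\le\lambda^2v_1$ and $\omega(1)=0$. Also $\omega(F(\varepsilon))\ge\lambda v_1(1-\frac1{2\lambda})^{\lambda-1}\ge\lambda v_1/2$. The last integral is therefore at least $\sqrt{v_1}/2$, and $v_1\ge1/\lambda$. ∎

**Lemma 5.** *Under the assumptions of Theorem 2, if $U\le N$ and $\|u\|\le N^2$, then $\mathbb EY_y\ge S[1]-3\rho d$.*

*Proof.* Put $\xi=\|z\|^2-d$, so that $d-\langle z,z-u\rangle=\langle z,u\rangle-\xi$. Then $S[1]=\langle u,a\rangle-\operatorname{Tr}B$. For $\chi=\langle z,u\rangle+\xi+1$, direct expansion gives

$$(\langle z,u\rangle-\xi)\chi+\langle\nabla\chi,z-u\rangle=\langle z,u\rangle^2-\|u\|^2+2d+\xi-\xi^2 .$$

Since $\xi-\xi^2\le1/4$, we get $S[\chi]\le u^\top Bu+2d+1/4$. With $\psi=1+\rho\chi$, this yields

$$\mathbb EY_y\ge S[1]+S[\psi]-\rho(2d+1/4).$$

Let $\psi_-=\max(-\psi,0)$. Lemma 4 gives $S[\psi]\ge-S[\psi_-]$. Because $\rho=N^{-3}$ and $\|u\|\le N^2$, the function $\psi_-$ vanishes for $\|z\|<N/2$. Elsewhere, the integrand of $S[\psi_-]$ is $O(\lambda\|z\|^6)$. Hence (7) gives $S[\psi_-]=O(\lambda e^{2N-N^2/32})\le\rho/4$. ∎

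*Proof of Theorem 2.* Let $T=N^{12}$.

*Step 1: reference points.* Choose $x_0,\dots,x_d\in\mathrm X$ maximizing $|\det(x_1-x_0,\dots,x_d-x_0)|$. By Cramer's rule, $\mathrm X\subset x_0+\sum_j[-1,1](x_j-x_0)$. So the maximum is at least $2^{-d}\operatorname{vol}\mathrm X\ge2^{-d}p^0$.

Let $x^*$ be a minimizer and put $y_j=x^*+\frac\varepsilon2(x_j-x^*)$. Then $f(y_j)\le\varepsilon/2$. Write $u_j$ and $V_j$ for the quantities belonging to $y_j$. At all times,

$$|\det(u_1-u_0,\dots,u_d-u_0)|\ge(\varepsilon/4)^dp^0(\det C)^{-1/2}.\tag{12}$$

Let $\tau$ be the first time at which $U>N$ or $\max_j\|u_j\|>N^2$. By (11), $\tau>0$ and $U^0\le N/2$.

*Step 2: exceptional events.* We discard three events.

- The conclusion of Lemma 3 with $h=N$ fails. This has probability at most $2Te^{-N}$.
- For some $j$, a partial sum of $\eta(\mathbb EY_{y_j}^\circ-Y_{y_j}^\circ)$ up to time $\min(\tau,T)$ exceeds $N^4/4$. By (6) the increments are $O(\eta N^{5/2})=O(N^{-5/2})$. The maximal Azuma inequality bounds the probability by $(d+1)e^{-\Omega(N)}$.
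- At least $N$ of the first $T$ iterations are promising, but no ε-solution is sampled in them. A promising iteration misses with conditional probability at most $e^{-1/2}$, so this has probability at most $e^{-N/2}$.

Suppose that none of these events occurs and that no ε-solution is sampled in $T$ iterations. We derive a contradiction.

*Step 3: the potentials decrease.* For $t<\min(\tau,T)$, (2) and (6) give

$$V_j^{t+1}-V_j^t\le-\eta Y_{y_j}^\circ+O(\eta\rho/N).$$

By (8), $|\mathbb EY_{y_j}^\circ-\mathbb EY_{y_j}|=O(\rho/N)$. Lemmas 4 and 5 give $\mathbb EY_{y_j}\ge-3\rho d$ in every such iteration. If the iteration is not promising, then with (11) they give

$$\mathbb EY_{y_j}\ge\frac{N^{-2}}{4\lambda\ln(2/\varepsilon)}-3\rho d\ge(K/4-3)\rho d\ge2\rho .$$

Fewer than $N$ iterations are promising. Summing, we obtain for $t\le\min(\tau,T)$

$$V_j^t\le D^2+N^4/4+5N\eta\rho d-t\eta\rho\le N^4/2-tN^{-8}.\tag{13}$$

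For these $t$ we have $\|u_j^t\|\le2N^2$, since one regular step cannot lead from $\|u_j\|\le N^2$ beyond that value. Hadamard's inequality bounds the left side of (12) by $(4N^2)^d$. By (11), this gives $\ln\det C^t\ge-N/8$. Inserting this into (13), and separately using $\|u_j\|^2\ge0$, we get

$$\|u_j^t\|^2\le\tfrac34N^4-tN^{-8},\qquad\ln\det C^t\le N/4.\tag{14}$$

The first inequality is impossible at $t=T$, so $\tau<T$. It also gives $\|u_j^\tau\|<N^2$ for all $j$. Therefore $U^\tau>N$.

*Step 4: the barrier stays below $N$.* Let $t<\tau$. The convex set $Z$ contains $a_0$ and all the $u_j$, and $\|a_0\|\le\sqrt{2N}\le N^2$. So the simplex with vertices $a_0+(u_j-a_0)/(2N^2)$ lies in $Z$, within distance one of $a_0$. Bounding its Gaussian measure from below by (12), and using (14) and (11), we get

$$U\le\tfrac12(\|a_0\|+1)^2+\tfrac12\ln\det C+\ln(1/p^0)+O(d\ln(N/\varepsilon))\le\|a_0\|^2+N/4 .$$

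Thus $U^t>N/2$ implies $G^t\ge N/4$. The corresponding summand in (9) is then negative, because $\lambda\le N/K$. Let $t_1$ be the last time before $\tau$ with $U^{t_1}\le N/2$. Then (9) gives $N/2<U^\tau-U^{t_1}\le1/N+O(\eta\lambda)$. This contradiction proves (i).

*Step 5: rejected draws.* For $s=N^{-2}$ and $\rho=N^{-3}$, condition (10) reads $N\ge K\lambda d$. So Theorem 1 applies. As long as $p^t\ge1/4$, each draw is accepted with conditional probability at least $1/4$. By the Chernoff bound, the probability that this holds throughout and yet $8\lambda T$ draws give fewer than $\lambda T$ acceptances is at most $e^{-\lambda T/4}$. This proves (ii).

The exceptional probabilities sum to $e^{-\Omega(N)}\le e^{-N/K}$. ∎

## 5 Study on a Linearly Constrained Norm Problem

We turn to the natural gradient on the manifold of truncated Gaussians. It is the inverse Fisher matrix of $\bar P_\theta$ applied to $\operatorname{Cov}_{\bar P_\theta}(W,\nabla_\theta l)$, where $l$ is the untruncated log-likelihood. It ignores the offset of $W$, and so has no barrier term. The two weight schemes considered in [2] are

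$$W(x)=w\big(\bar P_\theta[f\le f(x)]\big),\qquad W(x)=-\big(\operatorname{vol}\{y\in\mathrm X:f(y)\le f(x)\}\big)^{2/d}.\tag{15}$$

In the first, we take $w:[0,1]\to\mathbb R$ nonincreasing and not constant on $(0,1)$. By (3), this includes the expected weights of any fixed finite population. Consider the polytope and the norms

$$\mathrm X=\{x:\|x\|_\infty+\|x\|_1/d\le1\},\qquad f_\kappa(x)=\|x\|_\infty+\kappa\|x\|_1/d .$$

**Theorem 3.** *Fix one of the weight schemes (15). For all sufficiently large $d$, and then all sufficiently large $\sigma$, there is $\kappa\in(0,1)$ such that the truncated natural gradient for $f_\kappa$ vanishes at $\theta=(0,\sigma^2I)$. At this point, $\bar P_\theta[f_\kappa\le\varepsilon]\le2(2\varepsilon)^d$ for all $\varepsilon>0$.*

*Proof.* The entries of $\nabla_\theta l$ are quadratic polynomials in $x$. Both $\bar P_\theta$ and $W$ are invariant under permutations and sign changes of the coordinates. So the gradient vanishes as soon as

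$$\Gamma(\kappa,\sigma)=\operatorname{Cov}_{\bar P_\theta}(W,\|x\|^2)=0 .$$

By dominated convergence, $\Gamma$ is continuous on $[0,1]\times(0,\infty]$, where $\sigma=\infty$ denotes the uniform distribution on $\mathrm X$. By the intermediate value theorem, it suffices to show $\Gamma(1,\infty)<0<\Gamma(0,\infty)$.

Let $x$ be uniform on $\mathrm X$, and let $q$ be the quantile of $f_\kappa(x)$, which is uniform on $[0,1]$. The volume-based weight is an increasing affine function of $\frac d2(1-q^{2/d})$. The latter converges in $L^2$ to $-\ln q$, and for this scheme we put $w(q)=-\ln q$.

*The case $\kappa=1$.* Since $\mathrm X$ is the unit ball of $f_1$, the variables $f_1(x)$ and $x/f_1(x)$ are independent. Hence $\Gamma(1,\infty)=\mathbb E\|x/f_1(x)\|^2\cdot\operatorname{Cov}(W,f_1^2)<0$.

*The case $\kappa=0$.* Sort the absolute values of the coordinates as $x_{(1)}\ge\dots\ge x_{(d)}$, and put $x_{(d+1)}=0$. The variables $\zeta_k=(1+k/d)(x_{(k)}-x_{(k+1)})$ sum to $f_1(x)$, and are uniform on the simplex $\{\zeta\ge0,\ \sum_k\zeta_k\le1\}$. We may therefore write $\zeta_k=e_k/\sum_{j=0}^de_j$, with independent standard exponentials $e_j$.

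For uniformly bounded coefficients $\alpha_0=0,\alpha_1,\dots,\alpha_d$ with average $\bar\alpha$,

$$\sqrt d\sum_{k=1}^d\alpha_k(\zeta_k-\mathbb E\zeta_k)=\sqrt d\ \frac{\sum_{k=0}^d(\alpha_k-\bar\alpha)(e_k-1)}{\sum_{k=0}^de_k}.\tag{16}$$

This has a bounded fourth moment, because the ratio is independent of its denominator. Suppose $\alpha_k=g_i(k/d)+O(1/d)$ for $k\ge1$, with $g_i$ continuous. By the central limit theorem, such sums are jointly asymptotically normal, with covariances $\operatorname{Cov}(g_i(t),g_j(t))$ for $t$ uniform on $[0,1]$.

Put $g_1(t)=1/(1+t)$. Then $x_{(j)}=\sum_{k\ge j}g_1(k/d)\zeta_k$. In particular $f_0=x_{(1)}$ is a sum of this kind, and $\mathbb Ex_{(j)}=\ln\frac2{1+j/d}+O(1/d)$. Expand $\|x\|^2=\sum_jx_{(j)}^2$ about these means. The fourth-moment bound gives, up to an error of $L^2$ norm $O(1/d)$,

$$\frac{\|x\|^2-\mathbb E\|x\|^2}d=2\sum_k\big(g_2(k/d)+O(1/d)\big)(\zeta_k-\mathbb E\zeta_k),$$

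where, with $L=\ln2$,

$$g_2(t)=g_1(t)\int_0^t\ln\frac2{1+r}\,\mathrm dr=(1+L)(1-g_1(t))+\ln g_1(t).$$

The integrals of $g_1$, $g_1^2$, $\ln g_1$ and $g_1\ln g_1$ over $[0,1]$ are $L$, $1/2$, $1-2L$ and $-L^2/2$. Hence

$$\operatorname{Cov}(g_1,g_2)=L^3+\tfrac52L^2-\tfrac32L-\tfrac12=-0.0055\ldots<0 .$$

It follows that $\big(q,(\|x\|^2-\mathbb E\|x\|^2)/\sqrt d\big)$ converges in law to $(\Phi(\mathcal N_1),\mathcal N_2)$. Here $(\mathcal N_1,\mathcal N_2)$ is centered normal with negative covariance, and $\mathcal N_1$ is standard. The second component is bounded in $L^2$ and $w(q)$ has a fixed square-integrable law, so their product is uniformly integrable. As $w$ is continuous almost everywhere,

$$d^{-1/2}\operatorname{Cov}(w(q),\|x\|^2)\to\operatorname{Cov}(\mathcal N_1,\mathcal N_2)\,\operatorname{Cov}\big(w(\Phi(\mathcal N_1)),\mathcal N_1\big)>0 .$$

Thus $\Gamma(0,\infty)>0$ for large $d$, under either scheme.

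Finally, $[-\frac12,\frac12]^d\subset\mathrm X\subset[-1,1]^d$ and $\{f_\kappa\le\varepsilon\}\subset[-\varepsilon,\varepsilon]^d$. For $\sigma^2\ge d$ the Gaussian density varies over $\mathrm X$ by a factor less than two. This gives the last claim. ∎

The untruncated natural gradient with baseline subtraction, also studied in [2], is a linear image of the same covariance. It therefore vanishes at the same point. On the other hand, Theorem 2(i) applies to this problem from this starting point.

## 6 Summary and Discussion

Under resampling, the offset of the weights is a barrier parameter. Removing it, by a baseline or by passing to the truncated manifold, creates non-optimal stationary points on convex programs. With strong selection, the acceptance probability of the mean dynamics can fall to $\exp(-\Omega(\sqrt d/\ln d))$, as the nonconvex objective of Proposition 1 shows. With a large offset, small learning rates and a well-scaled start, the rank-μ update accepts a constant fraction of its draws and solves every convex program on a compact set in polynomial time. As far as guarantees for all convex programs are concerned, the question raised in [2] is thus answered in favor of the uncorrected update.

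The results have clear limits. The exponents in Theorem 2 are large and are not recommendations for practice. Its learning rates depend on ε, so it bounds a hitting time and does not establish linear convergence with fixed parameters. Its bound on rejected draws is polynomial in $D$ rather than in $\ln D$. Theorem 3 concerns the expected update, and we do not claim that the stationary point is attracting. A natural next question is whether step-size adaptation [15, 16] can remove the dependence of the parameters on ε and $D$ while preserving the barrier.
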